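\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{asump}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\Tmed}{T_{\mathrm{med}}}

\title{\LARGE \bf An Elementary Proof of Robust Uniform Asymptotic Stability for Hybrid Accelerated Nesterov Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poveda and Li showed that resetting the clock of Nesterov's differential equation makes the minimizer of a smooth convex function uniformly globally asymptotically stable, with a positive margin of robustness. Their argument rests on the invariance principle and the robustness theory of well-posed hybrid systems. We give a short proof that needs neither. We add to the classical energy a small multiple of the squared momentum and of the clock. By the tangent-line inequality for convex functions, the sum decreases strictly during flows and jumps on any prescribed compact set away from the minimizer. Strict decrease survives small disturbances, so one estimate gives both uniform attractivity and robustness. The proof requires one continuous derivative of the cost instead of two, and it also covers momentum resets for strongly convex costs.
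\end{abstract}

\section{INTRODUCTION}
Consider the problem
\begin{equation}\label{problem}
\min~f(x),\qquad x\in\mathbb{R}^n,
\end{equation}
with $f$ convex and differentiable. Nesterov's accelerated method \cite{Nesterov} for \eqref{problem} has as its continuous-time model the ordinary differential equation (ODE)
\begin{equation}\label{ode}
\ddot{x}+\frac{3}{t}\dot{x}+4c\nabla f(x)=0,\qquad c>0,
\end{equation}
along which the cost approaches its minimum at the rate $\mathcal{O}(1/t^2)$ \cite{SBC}, \cite{WWJ}. Poveda and Li \cite{PL} observed that the fading damping can make this convergence non-uniform in the initial time. They replaced $t$ by a clock that is persistently reset, and called the resulting systems Hybrid Accelerated Nesterov Dynamics (HANDs). Their main result \cite[Thm.~3.1]{PL} gives uniform global asymptotic stability, robustness, and an accelerated rate up to the first reset. Related hybrid designs have since been developed for extremum seeking \cite{PL2}, for games \cite{OP}, \cite{LPM}, and for switching between momentum methods \cite{HS}.

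The proof in \cite{PL} uses the energy of \cite{SBC}, \cite{WWJ}, which is only nonincreasing. It therefore takes four more steps. The points without dissipation are located through a bound on the Hessian. The system is shown to be well-posed \cite[Thm.~6.30]{GST}. The largest weakly invariant set is computed and the hybrid invariance principle is applied \cite[Cor.~8.4, Thm.~8.8]{GST}. Finally, robustness is deduced from \cite[Lemma~7.20]{GST}. The last three steps depend on the theory of graphical limits of hybrid solutions. Under strong convexity, strict Lyapunov functions with an extra squared-momentum term are available, see \cite[Thm.~5.1]{OAP} and the earlier works \cite{PL2}, \cite{OP}. In \cite{OAP}, however, the clock runs slower than ordinary time, and the weight of the extra term vanishes at the unit clock speed used in \cite{PL}.

In this paper we replace all four steps by one inequality, Lemma \ref{lem}, and the continuity of functions on compact sets. We obtain every item of \cite[Thm.~3.1]{PL}, and a few more lines give its strongly convex companion \cite[Thm.~3.2]{PL}. Making a weak Lyapunov function strict with an auxiliary function is a classical idea, associated with Matrosov's theorem; see \cite{MM}, \cite{ST} for hybrid versions. Using a timer to move decrease between flows and jumps is also standard \cite{HLT}, \cite[Ch.~3]{GST}. Our contribution is the estimate that makes these devices work for a merely convex cost: the indefinite term created by the auxiliary function is absorbed by evaluating a tangent plane of $f$ at a point \emph{near} the minimizer. We are not aware of an earlier proof along these lines.

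\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $|z|_{\mathcal{A}}$ for the distance from $z$ to a compact set $\mathcal{A}$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. The class $\mathcal{F}_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu>0$.

\section{ON THE HYBRID DYNAMICS AND THEIR CLASSICAL ENERGY}
\subsection{Nominal Dynamics}
The state is $z=(x,\tau)$, where $x=(x_1,x_2)\in\mathbb{R}^{2n}$ and $\tau$ is the clock. For $0<T_{\min}<\Tmed\leq T_{\max}<\infty$, let
\[
C:=\mathbb{R}^{2n}\times[T_{\min},T_{\max}],\quad D:=\mathbb{R}^{2n}\times[\Tmed,T_{\max}].
\]
The systems of \cite{PL} are
\begin{subequations}\label{hand}
\begin{align}
\dot z&=F(z):=\begin{pmatrix}\frac{2}{\tau}(x_2-x_1)\\ -2c\tau\nabla f(x_1)\\ 1\end{pmatrix}, && z\in C,\label{flow}\\
z^+&=G(z), && z\in D.
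\end{align}
\end{subequations}
The HAND-1 resets only the clock: $G(z)=(x_1,x_2,T_{\min})$. The HAND-2 also erases the momentum $x_2-x_1$: it has $G(z)=(x_1,x_1,T_{\min})$ and $\Tmed=T_{\max}$.

Solutions are understood as in \cite{GST}. A solution $z(t,j)$ is indexed by the elapsed time $t$ and the number of jumps $j$. It starts in $C$, and between jumps it is locally absolutely continuous and satisfies \eqref{flow} for almost all $t$. It is \emph{maximal} if it has no proper extension, and \emph{complete} if its domain is unbounded.

Our costs will have a unique minimizer $x^*$. Translating $x_1$ and $x_2$ by $x^*$ and subtracting a constant from $f$ preserves the form of \eqref{hand}. We therefore assume throughout, without loss of generality, that
\[
x^*=0,\qquad f(0)=0.
\]
The set to be stabilized is then $\mathcal{A}:=\{0\}\times\{0\}\times[T_{\min},T_{\max}]$.

\begin{definition}\cite[Def.~3.6]{GST}
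The set $\mathcal{A}$ is \emph{uniformly globally asymptotically stable} (UGAS) when the solutions of \eqref{hand} have two properties.
\begin{enumerate}[(a)]
\item \textsl{Stability:} For some $\alpha\in\mathcal{K}_\infty$, all solutions obey $|z(t,j)|_{\mathcal{A}}\leq\alpha(|z(0,0)|_{\mathcal{A}})$ on their domains.
\item \textsl{Attractivity:} Given $r,\delta>0$, there is $T>0$ such that $|z(0,0)|_{\mathcal{A}}\leq r$ and $t+j\geq T$ imply $|z(t,j)|_{\mathcal{A}}\leq\delta$. \QEDB
\end{enumerate}
\end{definition}

\subsection{Perturbed Dynamics}
Following \cite{PL}, we allow disturbances in every part of the model, including the clock:
\begin{subequations}\label{pert}
\begin{align}
\dot z&=F(z+e_1)+e_2, && z+e_3\in C,\\
z^+&=G(z+e_4)+e_5, && z+e_6\in D.
\end{align}
\end{subequations}
The $e_i$ are arbitrary measurable signals with $|e_i|\leq\varepsilon$, and solutions may start anywhere within distance $\varepsilon$ of $C$.

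The classical energy \cite{SBC}, \cite{WWJ} is
\begin{equation}\label{V}
V(z):=\tfrac12|x_2|^2+c\tau^2f(x_1).
\end{equation}
At points with $x_1=0$, its derivative along $F$ vanishes and a clock reset leaves it unchanged, whatever the size of $x_2$. At such points $V$ has no decrease with which to offset a disturbance. The next example shows that convexity and resets alone cannot supply one.

\begin{example}\label{ex}
Let $n=1$ and $f(x)=|x|$. The curve
\begin{align*}
x_1&=\frac{c}{2\tau^2}(\tau^2-T_{\min}^2)(T_{\max}^2-\tau^2),\\
x_2&=\frac{c}{2}(T_{\min}^2+T_{\max}^2)-c\tau^2
\end{align*}
satisfies $x_1>0$, $\frac{d}{d\tau}(\tau^2x_1)=2\tau x_2$ and $\frac{d}{d\tau}x_2=-2c\tau$ on $(T_{\min},T_{\max})$, so it solves \eqref{flow} there. It joins $x=(0,q)$ to $x=(0,-q)$, where $q=\frac c2(T_{\max}^2-T_{\min}^2)$. After a clock reset, its negative leads back to $(0,q)$. Thus the HAND-1 has a periodic solution that stays away from $\mathcal{A}$. \QEDB
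\end{example}

Any proof must therefore use the smoothness of $f$ at the minimizer. We use it in the form $f(y)=o(|y|)$ as $y\to0$.

\section{ROBUST STABILITY VIA A STRICT LYAPUNOV FUNCTION}
\subsection{Clock Resets for Convex Functions with Unique Minimizers}
The following hypothesis is that of \cite{PL}, with one derivative fewer.

\begin{asump}\label{as}
The cost $f$ is $C^1$ and convex, $f(y)\to\infty$ as $|y|\to\infty$, and $x^*=0$ is its only minimizer. \QEDB
\end{asump}

For parameters $\eta,\kappa\geq0$, define
\begin{align}
W(z)&:=V(z)+\eta\left(\tfrac12|x_2-x_1|^2+\kappa\tau\right),\label{W}\\
P(z)&:=2c\tau f(x_1)+\tfrac{2}{\tau}|x_2-x_1|^2.\label{P}
\end{align}
All proofs are collected in Section \ref{proofs}.

\begin{lem}\label{lem}
Under Assumption \ref{as}, whenever $\tau>0$,
\begin{equation}\label{key}
\nabla W(z)^\top F(z)\leq-\eta\big(P(z)-\kappa\big)+2c\tau f\big(\eta(2x_1-x_2)\big).
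\end{equation}
For the HAND-1, whenever $\tau\geq T_{\min}$,
\begin{equation}\label{jump}
W(G(z))\leq W(z)-\eta\kappa(\tau-T_{\min}).
\end{equation}
\QEDB
\end{lem}

Here $P(z)>0$ whenever $x\neq0$, while the last term of \eqref{key} is $o(\eta)$ uniformly on bounded sets. On a compact set that avoids $x=0$, choosing first $\kappa$ and then $\eta$ small thus makes $W$ decrease strictly during both flows and jumps. This yields the main theorem of \cite{PL}.

\begin{thm}\label{thm1}
Under Assumption \ref{as}, the HAND-1 has the following properties.
\begin{enumerate}[(a)]
\item Its maximal solutions are complete, and $\mathcal{A}$ is UGAS.
\item Given $\delta>0$ and a compact set $K_0\subset\mathbb{R}^{2n}$, there are $\varepsilon^*,T>0$ such that, if $\varepsilon\leq\varepsilon^*$, every solution of \eqref{pert} with $x(0,0)\in K_0$ obeys $|z(t,j)|_{\mathcal{A}}\leq\delta$ at all points of its domain with $t+j\geq T$.
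\item If a solution of \eqref{hand} has $\tau(0,0)=T_{\min}$, $x_2(0,0)=x_1(0,0)$ and $|x_1(0,0)|\leq r$, then
\[
f(x_1(t,0))\leq\frac{\beta}{t^2},\quad \beta:=\frac{r^2}{2c}+T_{\min}^2f(x_1(0,0)),
\]
for all $t>0$ with $(t,0)\in\operatorname{dom}z$. \QEDB
\end{enumerate}
\end{thm}

In \cite{PL}, item (b) is derived from item (a). We go the other way: item (b) is proved directly, and uniform attractivity is its special case $\varepsilon=0$. Because the term $\kappa\tau$ makes each jump lower $W$ by a fixed amount, we need no estimate of the time between perturbed jumps.

\subsection{Momentum Resets for Strongly Convex Functions}
Erasing the momentum can only reduce the added term in \eqref{W}. The same function therefore serves for the HAND-2, and we recover \cite[Thm.~3.2]{PL} with the same constants.

\begin{thm}\label{thm2}
Let $f\in\mathcal{F}_{\mu,L}$ and suppose that
\begin{equation}\label{dwell}
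\theta:=\sqrt{T_{\min}^2+(c\mu)^{-1}}<T_{\max}.
\end{equation}
Then items (a) and (b) of Theorem \ref{thm1} hold for the HAND-2. Moreover, its nominal solutions with $\tau(0,0)=T_{\min}$ and $x_2(0,0)=x_1(0,0)$ obey
\begin{equation}\label{exp}
f(x_1(t,j))\leq k_a e^{-(1-k_0)\tilde\alpha(t+j)}|x_1(0,0)|^2
\end{equation}
on their domains, where $k_0:=\theta^2/T_{\max}^2$, $k_a:=L\theta^2/(2T_{\min}^2)$, $\Delta T:=T_{\max}-T_{\min}$, and $\tilde\alpha(s):=\max\{s-\Delta T,0\}/(\Delta T+1)$. \QEDB
\end{thm}

\section{CONCLUSIONS}
The stability and robustness theorems of \cite{PL} follow from a small, explicit correction of the classical energy. Convexity bounds the error caused by the correction by a value of $f$ near the minimizer, and differentiability makes that value negligible. The argument uses no Hessian, no invariant sets, and no limits of sequences of solutions. By Example \ref{ex}, differentiability at the minimizer cannot be dropped from Theorem \ref{thm1}.

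\section{PROOFS}\label{proofs}
\subsection{Proof of Lemma \ref{lem}}
Put $g:=\nabla f(x_1)$ and $v:=x_2-x_1$. Along $F$,
\[
\dot V=2c\tau\big[f(x_1)-g^\top x_1\big],\qquad \dot v=-2c\tau g-\tfrac{2}{\tau}v,
\]
and therefore
\[
\dot W=2c\tau\big[f(x_1)-g^\top x_1-\eta g^\top v\big]-\tfrac{2\eta}{\tau}|v|^2+\eta\kappa .
\]
With $y:=\eta(x_1-v)=\eta(2x_1-x_2)$, the last bracket equals
\[
\big[f(x_1)+g^\top(y-x_1)\big]-\eta\,g^\top x_1\;\leq\; f(y)-\eta f(x_1).
\]
The inequality holds because the tangent plane at $x_1$ lies below $f$ at $y$, and also at $0$, which gives $g^\top x_1\geq f(x_1)$. This proves \eqref{key}. A clock reset from $\tau\geq T_{\min}$ preserves $v$ and does not increase $V$, which proves \eqref{jump}. \QEDA

\subsection{Proof of Theorem \ref{thm1}}
\emph{Item (b).} Fix $0<d\leq\frac12\min\{\delta,T_{\min},\Tmed-T_{\min}\}$ and let
\[
S:=\mathbb{R}^{2n}\times[T_{\min}-d,\,T_{\max}+d].
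\]
If $\varepsilon\leq d$, a solution of \eqref{pert} lies in $S$ initially, after each jump, and at almost all times of flow, hence always. It can jump only when $\tau\geq\Tmed-d\geq T_{\min}+d$.

On $S$, the continuous functions $V$ and $P$ are positive for $x\neq0$, and $V$ has compact sublevel sets. Choose $m>0$ such that, on $S$, $V\leq2m$ implies $|x|\leq\delta/2$, and hence $|z|_{\mathcal{A}}\leq\delta$. Choose
\[
M>2m+\max\{V(z):z\in S,~x\in K_0\},
\]
and let $K$ be the compact set $\{z\in S:V(z)\leq M\}$. Next choose $\kappa>0$ with $P\geq3\kappa$ on $K\cap\{V\geq m\}$. Finally, since $f(0)=0$ and $\nabla f(0)=0$ give $f(y)=o(|y|)$, we can choose $\eta>0$ so small that
\[
W\leq V+m,\quad 2c\tau f\big(\eta(2x_1-x_2)\big)\leq\eta\kappa\quad\text{on }K.
\]

Let $z\in K$. If $W(z)\geq2m$, then $V(z)\geq m$, so \eqref{key} gives $\nabla W(z)^\top F(z)\leq-\eta\kappa$. If $\tau\geq\Tmed-d$, then \eqref{jump} gives $W(G(z))-W(z)\leq-\eta\kappa d$. Set $\gamma:=\frac12\eta\kappa\min\{1,d\}$. The maps $F$, $G$, $W$, $\nabla W$ are bounded and uniformly continuous on compact subsets of $\{\tau>0\}$. Hence there is $\varepsilon^*\in(0,d]$ such that, for all $z\in K$ and $|e_i|\leq\varepsilon^*$,
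\begin{align*}
\nabla W(z)^\top\big(F(z+e_1)+e_2\big)&\leq-\gamma &&\text{if }W(z)\geq2m,\\
W\big(G(z+e_4)+e_5\big)-W(z)&\leq-\gamma &&\text{if }\tau\geq\Tmed-d.
\end{align*}

Take a solution of \eqref{pert} with $\varepsilon\leq\varepsilon^*$ and $x(0,0)\in K_0$, and put $w(t,j):=W(z(t,j))$. Then $w(0,0)<M$. Since $V\leq W$, the state is in $K$ whenever $w\leq M$. Thus every jump from $w\leq M$ lowers $w$ by at least $\gamma$, and $\dot w\leq-\gamma$ at almost all times of flow with $2m\leq w\leq M$.

It follows that, for any $\lambda\in[2m,M)$, the inequality $w\leq\lambda$ persists once it holds. Indeed, jumps preserve it, and a flow could violate it only by increasing $w$ over an interval on which $\lambda\leq w\leq M$. Taking $\lambda=\max\{2m,w(0,0)\}$ shows that $w<M$ always. If $w(t,j)>2m$, taking $\lambda=2m$ shows that $w>2m$ at all earlier times as well, and so
\[
0<w(t,j)\leq w(0,0)-\gamma(t+j)<M-\gamma(t+j).
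\]
Therefore $t+j\geq T:=M/\gamma$ forces $V(z(t,j))\leq w(t,j)\leq2m$, and hence $|z(t,j)|_{\mathcal{A}}\leq\delta$.

\emph{Item (a).} Attractivity is item (b) with $\varepsilon=0$ and $K_0=\{|x|\leq r\}$. By Lemma \ref{lem} with $\eta=0$, $V$ is nonincreasing along solutions of \eqref{hand}. On $C$ we have $|z|_{\mathcal{A}}=|x|$ and $V(x,T_{\min})\leq V(z)\leq V(x,T_{\max})$. A continuous, positive definite, radially unbounded function of $x$ lies between two $\mathcal{K}_\infty$ functions of $|x|$ \cite[Lemma~4.3]{Khalil}. So $\alpha_1(|x|)\leq V(z)\leq\alpha_2(|x|)$ on $C$ for some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$, and stability holds with $\alpha=\alpha_1^{-1}\circ\alpha_2$.

If a solution has a bounded domain, it has a last interval of flow, possibly a single point. On this interval $z$, and hence $\dot z$, is bounded, so $z$ has a limit in $C$ at the right endpoint. From that limit it can jump if $\tau=T_{\max}$, and it can flow, by Peano's existence theorem, if $\tau<T_{\max}$. Such a solution is therefore not maximal.

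\emph{Item (c).} Since $\tau(t,0)=T_{\min}+t\geq t$,
\[
ct^2f(x_1(t,0))\leq V(z(t,0))\leq V(z(0,0))\leq c\beta .
\]
\QEDA

\subsection{Proof of Theorem \ref{thm2}}
Strong convexity gives $\frac12|x_1|^2\leq f(x_1)/\mu$. Hence Assumption \ref{as} holds, and the jump map of the HAND-2 satisfies
\begin{equation}\label{contract}
V(G(z))\leq c\theta^2f(x_1)\leq(\theta/\tau)^2V(z).
\end{equation}
Since this jump sets $x_2-x_1$ to zero, \eqref{jump} holds for all $\tau\geq\theta$. Inequality \eqref{key} does not involve $G$. The proofs of items (a) and (b) thus apply unchanged once we also require $d\leq T_{\max}-\theta$, as \eqref{dwell} allows.

For \eqref{exp}, the initial state satisfies $z(0,0)=G(z(0,0))$. So \eqref{contract} and $f(y)\leq\frac L2|y|^2$ give $V(z(0,0))\leq\frac12c\theta^2L|x_1(0,0)|^2$. Flows do not increase $V$, and by \eqref{contract} each jump multiplies it by at most $k_0$. Consequently
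\[
f(x_1(t,j))\leq\frac{V(z(t,j))}{cT_{\min}^2}\leq k_a k_0^{\,j}|x_1(0,0)|^2 .
\]
Finally, $k_0\leq e^{-(1-k_0)}$, and $t\leq(j+1)\Delta T$ gives $j\geq\tilde\alpha(t+j)$. This proves \eqref{exp}. \QEDA

\end{document}
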